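\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

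\title{Gaussian U-centered residuals:\\ rigidity and the limits of exact ANOVA theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
U-centering a square-integrable kernel array gives residuals with the mean,
covariance and degrees of freedom of a classical analysis of variance
(ANOVA). We ask whether the classical distribution theory can hold as well.

Our main result is a Cram\'er-type theorem for infinite exchangeable arrays
indexed by $r$-element subsets. If a single $2^r$-term interaction contrast
is Gaussian, then the array is a sum of lower-order effects and independent
and identically distributed (i.i.d.) Gaussian errors. No moment assumption is
needed. Hence, for $r\ge2$ and every sample size $n\ge2r$, the U-centered
array of a kernel of i.i.d.\ observations is never Gaussian, and never has
independent coordinates in an orthonormal basis, unless it vanishes. If also
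$n\ge\max(7,2r+2)$, the slope statistic of two i.i.d.\ kernel arrays never has
its nominal Student law. Smaller sample sizes remain open for this last
statement.

For pair kernels we determine exactly how many Gaussian moments a nonzero
residual can have. The answer is three when $n\ge6$. When $n=4$ or $5$, any
finite number can be matched by a kernel on a finite set, although the
Gaussian law itself is unattainable.
\end{abstract}

\section{Introduction}

U-centering is the operation behind the unbiased estimator of squared distance
covariance \citep{SR14}. \citet{Zhang26} identified it with the residual of an
ANOVA fit and extended it from pairs to subsets of any size. Much of the
classical linear model survives this identification, including its degrees of
freedom, its residual covariance and the form of its $t$-statistic. This paper
asks whether its exact distribution theory can survive too, for even one
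kernel and one distribution.

Let $[n]=\{1,\ldots,n\}$ and $n\ge2r$, and consider real arrays indexed by the
$r$-subsets $I$ of $[n]$. The lower-order effects
$I\mapsto\sum_{J\subsetneq I}\alpha_J$ form a linear space $\cL_{n,r}$. Its
orthogonal complement $\cH_{n,r}$ has dimension
$d=\binom nr-\binom n{r-1}$, and U-centering is the orthogonal projection
$\cU_{n,r}$ onto $\cH_{n,r}$. A \emph{kernel array} has entries $A_I=a(X_I)$,
where $a$ is a symmetric measurable function of $r$ arguments and
$X_1,X_2,\ldots$ are i.i.d. For square-integrable $a$, the residual
$u=\cU_{n,r}A$ satisfies \citep[Theorem~6.5]{Zhang26}
\begin{equation}\label{eq:cov}
 \E u=0,\qquad \Cov(u)=\sigma_a^2\,\cU_{n,r},
\end{equation}
where $\sigma_a^2$ is the variance of the highest Hoeffding component of $a$.
These are the first two moments of the residual of i.i.d.\ Gaussian errors.
When $d\ge2$, regression between two residuals $u$ and $v$ has the slope
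statistic
\begin{equation}\label{eq:slope}
 T(u,v)=\frac{\sqrt{d-1}\,R}{\sqrt{1-R^2}},\qquad
 R=\frac{\inner uv}{\norm u\norm v}.
\end{equation}
For distance arrays this is the statistic of \citet{SR13}.

\citet{Zhang26} cautions that \eqref{eq:cov} implies neither independence,
normality nor a Student law, and gives an example with a non-Gaussian limit.
A better chosen kernel might still have these properties. For $r=1$ a normal
sample has all three. For $r=2$, Student's law arises in the limit of growing
dimension with $n$ fixed \citep{SR13,ZZYS20}. Large-sample descriptions of the
null law \citep{SPV22,Edelmann26} do not exclude a distribution tuned to a
given $n$.

The obstruction we find involves only four labels. Suppose that $(A_{ij})$ is
any infinite symmetric exchangeable array and that
\begin{equation}\label{eq:four}
 A_{13}-A_{14}-A_{23}+A_{24}\sim N(0,4\sigma^2),\qquad \sigma>0.
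\end{equation}
We show that then $A_{ij}=\alpha_i+\alpha_j+\sigma Z_{ij}$, where the $Z_{ij}$
are i.i.d.\ standard normal. These errors are independent of all randomness
attached to single labels, so a kernel cannot supply them.

The closest characterizations that we know assume invariance of a joint law.
They concern rotatable arrays \citep{Aldous81,Kallenberg05} and independent
samples with a uniform direction \citep{Zinger56,Letac81}. Condition
\eqref{eq:four} specifies only the law of one real variable. Our proof joins
the decomposition theorem of \citet{Cramer36} with the uncertainty principle
of \citet{Hardy33}. It is known that the latter makes the Gaussian extreme
among nonnegative functions with nonnegative Fourier transform; see
\citet{JMR09}. We also use box norms, whose power to force randomness comes
from the theory of quasirandom hypergraphs \citep{CG90,Gowers07}. Our moment
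construction varies subgraph densities by means of weighted vertex classes,
an idea that goes back to \citet{ELS79}.

With these tools we prove three results.
\begin{itemize}
\item For every $r$, one Gaussian interaction contrast determines the residual
law of an exchangeable array at all sample sizes. For $r\ge2$, nonzero kernel
residuals are therefore never Gaussian and never have independent orthonormal
coordinates.
\item For $r\ge2$ and $n\ge\max(7,2r+2)$, no kernel array gives an exact
Student law against every predictor, or even against an independent copy of
itself. For $n\ge2r+10$ we identify all exchangeable arrays that do.
\item A suitable kernel extends \eqref{eq:cov} to third moments for all $n$.
For $r\ge2$ and $n\ge2r+2$, no nonzero kernel residual has Gaussian fourth
moments. For pairs this threshold is sharp, and below it any finite number of
moments can be matched.
\end{itemize}

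Section~\ref{sec:pair} treats pair kernels, and Section~\ref{sec:rigid} proves
the rigidity theorem. Sections~\ref{sec:student} and~\ref{sec:moments} concern
Student's law and moments. The appendices contain the remaining proofs.

\section{Pairwise residuals on four labels}\label{sec:pair}

We begin with the smallest nontrivial case. A jointly measurable kernel
depends on countably many measurable sets, so we may always take the $X_i$ to
be uniform on $[0,1]$.

\subsection{A kernel that imitates independent errors}

For $n=4$ and $r=2$, put
\[
 s_1=A_{12}+A_{34},\qquad s_2=A_{13}+A_{24},\qquad s_3=A_{14}+A_{23}.
\]
The residual is a one-to-one linear function of $(s_1-s_2,s_2-s_3)$.

Take $a(x,y)=x^{\mathsf T}y$ and $X_i\sim N(0,I_4)$. The vectors
\[
 g_1=\tfrac12(X_1+X_2-X_3-X_4),\quad
 g_2=\tfrac12(X_1-X_2+X_3-X_4),\quad
 g_3=\tfrac12(X_1-X_2-X_3+X_4)
\]
are independent and standard normal. Expanding the squares gives
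\[
 \norm{g_k}^2=s_k+\tfrac14\sum_i\norm{X_i}^2-\tfrac12(s_1+s_2+s_3).
\]
Up to a common shift, the $s_k$ are thus independent $\chi^2_4$ variables. The
same is true for an array of i.i.d.\ $\chi^2_2$ entries. So this kernel
reproduces exactly the four-label residual law of i.i.d.\ exponential errors.
An obstruction at this sample size must use some property of the Gaussian law
itself.

\subsection{Gaussian differences}

Write $\widehat g(t)=\int e^{itx}g(x)\,dx$. Hardy's theorem states that if
$|g(x)|\le Ce^{-x^2/2}$ and $|\widehat g(t)|\le Ce^{-t^2/2}$, then $g$ is a
multiple of $e^{-x^2/2}$. Cram\'er's theorem states that two independent
variables with a normal sum are both normal.

\begin{lemma}[Gaussian differences]\label{lem:difference}
Let $W,W'$ be conditionally i.i.d.\ given a $\sigma$-field $\cF$, and suppose
$W-W'\sim N(0,2s^2)$ with $s>0$. Then $W-W'$ is independent of $\cF$, and the
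conditional law of $W$ is almost surely normal with variance $s^2$.
\end{lemma}

\begin{proof}
Rescale so that $W-W'$ has the standard normal density $\phi$. Let $\psi$ be
the conditional characteristic function of $W$. For $B\in\cF$, the measure
$\Prob(B,\,W-W'\in\cdot\,)$ has a density $g_B$ with $0\le g_B\le\phi$, and
\[
 0\le\widehat g_B(t)=\E\{\mathbf 1_B|\psi(t)|^2\}\le\E|\psi(t)|^2=e^{-t^2/2}.
\]
Hardy's theorem gives $g_B=\Prob(B)\phi$, which is the asserted independence.
Now apply Cram\'er's theorem to the conditional law.
\end{proof}

\begin{lemma}[Close rows]\label{lem:rows}
Let $h(x,z)$ be a real measurable function on a product of two standard
probability spaces. For almost every $x_1$, every set of full measure contains
a sequence $x^{(k)}$ with $h(x^{(k)},\cdot)\to h(x_1,\cdot)$ in probability.
\end{lemma}

\begin{proof}
The row $h(X,\cdot)$ is a random element of the separable metric space of
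random variables with convergence in probability. It lies almost surely in the
support of its law. Each ball around a point of the support has positive
probability.
\end{proof}

\begin{proposition}\label{prop:pair}
No pair kernel array satisfies \eqref{eq:four}.
\end{proposition}

\begin{proof}
The contrast is $W_3-W_4$, where $W_k=a(X_1,X_k)-a(X_2,X_k)$. These variables
are conditionally i.i.d.\ given $(X_1,X_2)$. By Lemma~\ref{lem:difference},
the conditional law of the contrast is $N(0,4\sigma^2)$ for almost every
$(x_1,x_2)$. By Lemma~\ref{lem:rows}, we can fix $x_1$ and vary $x_2$ among
such pairs so that the contrast tends to zero in probability. This is a
contradiction.
\end{proof}

\section{Higher-order rigidity}\label{sec:rigid}

We now allow any order $r$ and any exchangeable array, and identify all cases
in which the residual is Gaussian.

\subsection{Exchangeable arrays and basic contrasts}

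An array $(A_I:I\subset\N,\ |I|=r)$ is \emph{exchangeable} if its law is
unchanged by permutations of the labels. By the Aldous--Hoover theorem
\citep[Theorem~7.22]{Kallenberg05}, on an enlarged probability space,
\begin{equation}\label{eq:AH}
 A_I=f(\xi_S:S\subseteq I)\quad\text{almost surely}.
\end{equation}
Here the $\xi_S$, including $\xi_\varnothing$, are i.i.d.\ uniform, and the
value does not depend on the order in which $I$ is listed. Put
$\cG=\sigma(\xi_S:|S|<r)$. Kernel arrays use only the variables
$\xi_{\{i\}}$, so they are $\cG$-measurable when $r\ge2$.

Let $Q_j=(i_j^0,i_j^1)$, $1\le j\le r$, be disjoint ordered pairs of labels.
Their \emph{basic contrast} is
\begin{equation}\label{eq:contrast}
 D(Q_1,\ldots,Q_r)=\sum_{\omega\in\{0,1\}^r}(-1)^{|\omega|}A_{I_\omega},
 \qquad I_\omega=\{i_1^{\omega_1},\ldots,i_r^{\omega_r}\}.
\end{equation}
For example, the variable in \eqref{eq:four} is $D(12,34)$. The coefficient
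vectors of the basic contrasts on $[n]$ belong to $\cH_{n,r}$ and span it; see
\citet{Filmus16}. All basic contrasts of an exchangeable array have the same
symmetric law. If the other pairs are fixed and $k$ is a new label, then
\begin{equation}\label{eq:cocycle}
 D(\ldots,ij,\ldots)=D(\ldots,ik,\ldots)-D(\ldots,jk,\ldots).
\end{equation}

\subsection{One contrast determines the residual law}

\begin{theorem}[Gaussian rigidity]\label{thm:rigid}
Let $r\ge1$ and $\sigma>0$, and let $A$ be an exchangeable array represented
as in \eqref{eq:AH}. The following are equivalent.
\begin{enumerate}
\item One basic contrast has law $N(0,2^r\sigma^2)$.
\item For some $n\ge2r$, $\cU_{n,r}A\sim N(0,\sigma^2\cU_{n,r})$.
\item There is an i.i.d.\ standard normal array $Z$, independent of $\cG$, such
that $\cU_{n,r}A=\sigma\,\cU_{n,r}Z$ almost surely for every $n\ge2r$.
\end{enumerate}
\end{theorem}

\begin{proof}
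Only the implication from (1) to (3) needs an argument. Take $\sigma=1$. Let
$\E_k$ integrate out every $\xi_S$ with $k\in S$.

\smallskip
\noindent\emph{Construction of the errors.}
For $I=\{i_1,\ldots,i_r\}$, choose new labels $k_1,\ldots,k_r$ and set
\begin{equation}\label{eq:Z}
 Z_I=\E_{k_1}\cdots\E_{k_r}D(i_1k_1,\ldots,i_rk_r).
\end{equation}
The contrast is integrable even if $A_I$ is not. The result does not depend on
the new labels or on the ordering of $I$, so $Z$ again has the form
\eqref{eq:AH}. To compute a basic contrast of $Z$, use the same new labels in
all $2^r$ terms. Applying \eqref{eq:cocycle} in each position, the alternating
sum under the expectation becomes the corresponding contrast of $A$, which
does not involve the new labels. Thus $A$ and $Z$ have the same basic
contrasts, and hence the same residuals.

\smallskip
\noindent\emph{Each error is standard normal.}
Put $D_m=\E_{k_1}\cdots\E_{k_m}D(i_1k_1,\ldots,i_rk_r)$. We show by induction
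that $D_m\sim N(0,2^{r-m})$. The case $m=0$ is the hypothesis.

Write $D_{m-1}=G(i_m,k_m)$ to display its $m$th pair. Choose another new label
$\ell$, and let $W=G(i_m,\ell)$ and $W'=G(k_m,\ell)$. Then $D_{m-1}=W-W'$ by
\eqref{eq:cocycle}. The variables $W,W'$ are integrable and conditionally
i.i.d.\ given $\cF=\sigma(\xi_S:i_m,k_m\notin S)$, and
\[
 D_m=\E_{k_m}(W-W')=W-\E(W\mid\cF).
\]
Lemma~\ref{lem:difference} shows that $D_m$ is centered normal with half the
variance of $D_{m-1}$. In particular, $Z_I=D_r\sim N(0,1)$.

\smallskip
\noindent\emph{A box norm.}
For bounded complex functions $M_\omega$ of variables indexed by the proper
subsets of $[r]$, define
\[
 [M_\omega]=\E\prod_{\omega\in\{0,1\}^r}
 \mathcal C^{|\omega|}M_\omega(\xi_S:S\subsetneq I_\omega),
\]
where $\mathcal C$ is complex conjugation and $I_\omega$ is listed as in
\eqref{eq:contrast}. Condition on all variables that involve neither label of
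$Q_j$. The products over $\omega_j=0$ and over $\omega_j=1$ are then
independent. So the form is nonnegative when every $M_\omega$ equals $M$, and
we denote that value by $\norm M_\square^{2^r}$. The same conditioning,
followed by the Cauchy--Schwarz inequality for each $j$ in turn, gives the
usual bound
\begin{equation}\label{eq:GCS}
 \big|[M_\omega]\big|\le\prod_\omega\norm{M_\omega}_\square .
\end{equation}
By expansion, $\norm\cdot_\square$ satisfies the triangle inequality. Taking
all functions but one equal to $1$ gives $|\E M|\le\norm M_\square$.

This seminorm is definite. Let $g_j$ be a bounded function of the variables
whose index omits $j$. In \eqref{eq:GCS}, place $M$ at $\omega=0$, place
$\overline g_j$ at the $j$th unit vector, and place $1$ elsewhere. If
$\norm M_\square=0$, we obtain $\E(Mg_1\cdots g_r)=0$. Every proper subset
omits some $j$, so these products span a dense subspace of $L^2$. Hence $M=0$
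almost surely.

\smallskip
\noindent\emph{The errors are independent.}
Given $\cG$, the $Z_I$ are independent, since each uses its own $\xi_I$. Fix
$t$, and put $M=\E(e^{itZ_I}\mid\cG)$ and $c=\E M=e^{-t^2/2}$. For a basic
contrast $D$,
\[
 \norm M_\square^{2^r}=\E e^{itD}=c^{2^r}.
\]
For $0\le s\le1$, the two inequalities after \eqref{eq:GCS} now give
$c\le\norm{c+s(M-c)}_\square\le c$. The polynomial
$s\mapsto\norm{c+s(M-c)}_\square^{2^r}$ is therefore constant. Its coefficient
of $s^{2^r}$ is $\norm{M-c}_\square^{2^r}$, so $M=c$ almost surely. Applying
this to all rational $t$ shows that, given $\cG$, the $Z_I$ are i.i.d.\
standard normal.
\end{proof}

\subsection{Independent residual coordinates}

Identity \eqref{eq:cov} makes the coordinates of $u$ uncorrelated in every
orthonormal basis. Independence in even one basis is much more restrictive.

\begin{proposition}\label{prop:independent}
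Let $r\ge2$ and $n\ge2r$, and let $A$ be exchangeable. If the coordinates of
$u=\cU_{n,r}A$ in some orthonormal basis of $\cH_{n,r}$ are independent, then
$u$ is Gaussian.
\end{proposition}

\noindent Appendix~\ref{app:independent} contains the proof.

\begin{corollary}[Kernel residuals are never classical]\label{cor:never}
Let $r\ge2$ and $n\ge2r$, and suppose that the residual $u$ of a kernel array
is not almost surely zero. Then no basic contrast is Gaussian, $u$ is not
Gaussian, and no orthonormal basis of $\cH_{n,r}$ gives independent
coordinates.
\end{corollary}

\begin{proof}
A Gaussian basic contrast would be centered, by symmetry. It would be
nondegenerate, because the contrasts determine $u$.
Theorem~\ref{thm:rigid} would make it independent of $\cG$, although it is
$\cG$-measurable. The other assertions follow, the last by
Proposition~\ref{prop:independent}.
\end{proof}

\begin{remark}[Approximation is always possible]\label{rem:approx}
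Let $X_i$ consist of a uniform mark $\tau_i\in[N]$ and independent standard
normal variables $g_i(S)$, $S\subseteq[N]$. Define
$a(X_I)=r^{-1/2}\sum_{i\in I}g_i(\{\tau_j:j\in I\})$. Given distinct marks
$\tau_1,\ldots,\tau_n$, the entries are i.i.d.\ standard normal. So $u$ is
within total variation distance $\binom n2/N$ of $N(0,\cU_{n,r})$. The
corollary therefore admits no positive gap that is uniform over kernels.
\end{remark}

\section{Student's law for the residual regression}\label{sec:student}

An exact Student law requires less than Gaussian residuals, because
\eqref{eq:slope} ignores their length. Say that $u$ has \emph{uniform
direction} if $u\ne0$ almost surely and $u/\norm u$ is uniform on the unit
sphere of $\cH_{n,r}$.

\begin{proposition}\label{prop:direction}
Let $d\ge2$, and let $u\in\cH_{n,r}$ be almost surely nonzero. The following
are equivalent.
\begin{enumerate}
\item $u$ has uniform direction.
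\item $T(u,v)\sim t_{d-1}$ for every fixed nonzero $v\in\cH_{n,r}$.
\item $T(u,u')\sim t_{d-1}$ for an independent copy $u'$ of $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
The statistic has law $t_{d-1}$ exactly when $R$ has the law of one coordinate
of a uniform unit vector $e_0$. Thus (1) implies (2), and (2) implies (3) by
conditioning. For the last implication we use a standard identity from the
theory of spherical designs. Let $e=u/\norm u$, and let $\mu_k$ be the $k$th
moment of a coordinate of $e_0$. Under (3),
\[
 \norm{\E e^{\otimes k}-\E e_0^{\otimes k}}^2=\E R^k-2\mu_k+\mu_k=0
\]
for every $k$. Moments determine a law on the sphere.
\end{proof}

\begin{theorem}[Exact Student laws]\label{thm:student}
\leavevmode
\begin{enumerate}
\item If $r\ge2$ and $n\ge\max(7,2r+2)$, the residual of a kernel array never
has uniform direction.
\item Let $r\ge1$ and $n\ge2r+10$. The residual of an exchangeable array has
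uniform direction if and only if $\cU_{m,r}A=\sigma\,\cU_{m,r}Z$ for all
$m\ge2r$, where $Z$ is an i.i.d.\ standard normal array and $\sigma>0$ is a
random scale independent of $Z$.
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:student} proves both parts without moment
conditions.

In particular, let $X$ and $Y$ be i.i.d.\ in a separable metric space. For
$n\ge7$, their distance-correlation $t$-statistic does not have Student's law
with $n(n-3)/2-1$ degrees of freedom. This remains true when the space is
infinite-dimensional and the distribution is chosen for the given $n$.

\section{Gaussian moments and the sample-size threshold}\label{sec:moments}

Since the Gaussian law is unavailable, we ask how far \eqref{eq:cov} can be
extended one moment at a time. Call $u$ \emph{Gaussian through order $m$} if
its moments of order at most $m$ equal those of $N(0,\sigma^2\cU_{n,r})$ for
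some $\sigma>0$.

\begin{theorem}[Attainable moments]\label{thm:moments}
Let $r\ge2$.
\begin{enumerate}
\item There is a bounded kernel whose residual is Gaussian through order three
for every $n\ge2r$.
\item Let $n\ge2r+2$. If a kernel residual has finite fourth moments and is not
almost surely zero, then those moments differ from the fourth moments of every
rotation-invariant law on $\cH_{n,r}$.
\item Let $r=2$ and $n\in\{4,5\}$. For every $m$, there is a kernel on a finite
probability space whose residual is Gaussian through order $m$.
\end{enumerate}
\end{theorem}

For (1), let $X_i=(\epsilon_i,\epsilon_i')$ be a pair of independent uniform
signs, and take $a(X_I)=\prod_{i\in I}\epsilon_i-\prod_{i\in I}\epsilon_i'$.
The array has the same law as its negative, so its odd moments vanish. Its
covariance is \eqref{eq:cov} with $\sigma_a^2=2$. Part (3) is proved in
Appendix~\ref{app:five}. Part (2) follows from the next identity.

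\subsection{A six-label identity}

Let $a$ be a pair kernel with a finite fourth moment and second Hoeffding
component $a_2$. Let $K$ be the integral operator with kernel $a_2$, and put
$q(x)=\E a_2(x,X)^2$. Define a quartic function of the six-label residual by
\[
 F=9D(12,34)^2D(12,56)^2-8\Delta^2,\qquad
 \Delta=\det\begin{pmatrix}D(12,45)&D(12,46)\\D(13,45)&D(13,46)\end{pmatrix}.
\]

\begin{proposition}\label{prop:six}
Under a rotation-invariant residual law with finite fourth moments, $\E F=0$.
For the kernel array,
\begin{equation}\label{eq:six}
 \E F=72\Var\{q(X)\}+288\tr(K^4).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $a=a_2$. Let $v_{ij}$ be the squared $L^2$ distance between the
rows $a(X_i,\cdot)$ and $a(X_j,\cdot)$. Conditioning on $X_1,X_2$ gives
$\E\{D(12,34)^2D(12,56)^2\}=4\E v_{12}^2$.

Given $X_1,X_2,X_3$, the vectors $\zeta_k=(A_{1k}-A_{2k},A_{1k}-A_{3k})$,
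$k=4,5,6$, are i.i.d.\ and centered. Their covariance $\Gamma$ has determinant
$v_{12}v_{13}-(v_{12}+v_{13}-v_{23})^2/4$. The variable $\Delta$ is the
determinant with rows $(1,\zeta_k)$, so its conditional second moment is
$3!\det\Gamma$. Therefore
\[
 \E\Delta^2=9\E(v_{12}v_{13})-\tfrac92\E v_{12}^2,
 \qquad \E F=36\,\E(v_{12}-v_{13})^2 .
\]
Now $v_{ij}=q(X_i)+q(X_j)-2g(X_i,X_j)$, where $g$ is the kernel of $K^2$. It
integrates to zero in each argument, and $\E g(X_1,X_2)^2=\tr(K^4)$. This
gives \eqref{eq:six}.

For an i.i.d.\ standard normal array, the two expectations in $F$ are $16$ and
$6\cdot3=18$, so $\E F=0$. The fourth moments of a rotation-invariant law are
proportional to the Gaussian ones.
\end{proof}

The right side of \eqref{eq:six} is positive unless all contrasts vanish. This
proves Theorem~\ref{thm:moments}(2) for $r=2$. For $r>2$, append the same
$r-2$ further pairs to every contrast in $F$. This uses $2r+2$ labels, and the
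Gaussian mean is still zero. Given the observations at the added labels, the
contrasts are those of a pair kernel, and \eqref{eq:six} applies
conditionally. If only the residual has fourth moments, first replace the
kernel by \eqref{eq:Z}, which leaves the residual unchanged.

\subsection{Positive-definite kernels}

For a bounded positive-definite kernel, $\tr(K^4)$ is the fourth spectral
moment $S_4$ of \citet{Zhang26} in the case $Y=X$. In terms of the effective
rank $d_{\mathrm{eff}}=\sigma_a^4/S_4$ used there, \eqref{eq:six} gives
$\E F\ge288\,\sigma_a^4/d_{\mathrm{eff}}$. Equality holds for the linear kernel
under the uniform law on $\{-1,1\}^p$.

Within this class the third moment already fails, because
\[
 \E(2s_1-s_2-s_3)^3=12\,\E a_2(X_1,X_2)^3+48\tr(K^3)>0
\]
when $\sigma_a>0$. The kernels in Theorem~\ref{thm:moments}(3) are thus
necessarily indefinite when $m\ge3$.

\section{Discussion}

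Subset ANOVA shares its first two moments with the Gaussian linear model. For
kernels of at least two arguments, it never shares the residual law. Among all
exchangeable arrays, the law of one contrast decides whether the Gaussian
model holds.

For pairs, the reason for the failure changes at six observations. From $n=6$
on, a single quartic detects it. For $n\le5$, no finite list of moments can
do so, which explains the use of an uncertainty principle in
Lemma~\ref{lem:difference}.

We leave three questions open. We do not know whether a kernel residual of
order $r\ge2$ can have uniform direction when $n=2r$ or $2r+1$, or when
$(n,r)=(6,2)$. Theorem~\ref{thm:student} does not exclude an exact Student law
for one specially matched pair of arrays with different distributions.
Finally, we have shown that the moment threshold $2r+2$ is sharp only for
$r=2$.

\appendix

\section{Independent coordinates (Proposition~\ref{prop:independent})}
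\label{app:independent}

We use the Darmois--Skitovich theorem \citep{KLR73}: if two linear forms in
independent variables are independent, then each variable that occurs in both
is normal, possibly degenerate.

Suppose that $\inner ub$ is not normal for some vector $b$ of the basis. By
exchangeability, every relabeling of the basis also gives independent
coordinates. The theorem shows that $b$ has nonzero inner product with only
one vector of a relabeled basis. Hence, for each permutation $\pi$ of $[n]$,
the vector $\pi b$ is $b$, is $-b$, or is orthogonal to $b$.

Fix three labels. For each subset $I$, two of them lie on the same side of
$I$. Thus $\sum_\pi\sgn(\pi)\,\pi b=0$, where the sum is over the permutations
of these labels. Take the inner product with $b$. The identity contributes
$1$, and a three-cycle cannot send $b$ to $-b$. So some transposition of the
three labels fixes $b$. It follows that the equivalence relation
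``$(i\,j)b=b$'' has at most two classes.

Let $\bar b$ be the sum of $\pi b$ over all $\pi$ with $\pi(1)=1$. Its entry at
$I$ depends only on whether $1\in I$. Since $r\ge2$, we have
$\bar b\in\cL_{n,r}\cap\cH_{n,r}=\{0\}$. On the other hand, if $\pi(1)=1$ and
$\pi b=\pm b$, then $\pi$ preserves each class, so $\pi b=b$. Hence
$\inner{\bar b}b\ge1$, a contradiction. All coordinates are therefore normal.
\qed

\section{Proofs for the Student law (Theorem~\ref{thm:student})}
\label{app:student}

Suppose that $u$ has uniform direction. Then every function of $u$ that is
unchanged by positive rescaling has the same law as for an i.i.d.\ Gaussian
array. In particular, basic contrasts are almost surely nonzero.

\subsection{Kernel arrays}

Let $B$ be a set of labels and $Q,Q'$ two pairs, all disjoint and contained in
$[n]$. Let $\eta(Q)$ be a bounded scale-invariant function of contrasts that
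use $Q$ as one pair and take their other labels from $B$. Suppose that it has
mean zero for the Gaussian array. In that array, $\eta(Q)$ and $\eta(Q')$ use
different entries and are independent. In a kernel array they are
conditionally i.i.d.\ given $X_B$. Thus
\begin{equation}\label{eq:doubling}
 0=\E\{\eta(Q)\eta(Q')\}=\E\big[\E\{\eta(Q)\mid X_B\}^2\big].
\end{equation}
Both choices of $\eta$ below have mean zero, because interchanging labels $2$
and $3$ reverses their sign.

\smallskip
\noindent\emph{The case $r=2$.}
Take $B=\{1,2,3\}$ and $\eta=\sgn\{|D(13,Q)|-|D(12,Q)|\}$. This uses seven
labels. For $z=(y,y')$, put $h(x,z)=a(x,y)-a(x,y')$. By \eqref{eq:doubling},
for almost every $(x_1,x_2,x_3)$,
\[
 \E_z\sgn\{|h(x_1,z)-h(x_3,z)|-|h(x_1,z)-h(x_2,z)|\}=0 .
\]
For almost every $(x_1,x_3)$, the first absolute value is almost surely
positive. Lemma~\ref{lem:rows} lets us choose $x_2$ so that the second tends
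to zero in probability. The expectation then tends to one, a contradiction.

\smallskip
\noindent\emph{The case $r\ge3$.}
Let $B$ consist of $1,2,3,4$ and a list $P$ of $r-3$ pairs, so that $2r+2$
labels are used. Take
\[
 \eta=\sgn\{|D(13,24,P,Q)|-|D(12,34,P,Q)|\}.
\]
Let $z$ denote the observations at $P$ and $Q$, and let $h(x,y,z)$ be the
alternating sum of $a(x,y,\cdot)$ over these pairs. Suppressing $z$, put
\[
 \delta(y)=h(x_2,y)-h(x_1,y),\qquad
 g=h(X_3,X_4)-h(x_1,X_3)-h(x_1,X_4).
\]
Given $(X_1,X_2)=(x_1,x_2)$, the two contrasts are
\[
 D(13,24,P,Q)=h(x_1,x_2)+g-\delta(X_3),\qquad
 D(12,34,P,Q)=\delta(X_4)-\delta(X_3).
\]

For almost every $z$, the conditional law of $g$ has no atoms. Indeed, suppose
that $g$ is constant on a set of pairs $(X_3,X_4)$ of probability $p>0$. Take
two independent copies of each coordinate. By two applications of the
Cauchy--Schwarz inequality, all four resulting pairs lie in this set with
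probability at least $p^4$. On that event a basic contrast vanishes, which has
conditional probability zero for almost every $z$.

Consequently, for fixed $x_1$, the quantity
$\kappa(\epsilon)=\E_z\sup_c\Prob(|g+c|\le\epsilon\mid z)$ tends to zero with
$\epsilon$. The formulas for the contrasts give
\[
 \Prob(\eta\ne1\mid x_1,x_2)\le\kappa(3\epsilon)
 +2\,\Prob\{|\delta(X_3)|>\epsilon\}.
\]
Choose $x_2$ by Lemma~\ref{lem:rows} so that $\delta\to0$ in probability. Then
$\E(\eta\mid x_1,x_2)\to1$, contrary to \eqref{eq:doubling}. \qed

\subsection{Exchangeable arrays}

Sufficiency is immediate. For necessity, fix a list $P$ of $r-1$ pairs and six
further pairs $Q_1,\ldots,Q_6$. Let $\cF_P$ be generated by the $\xi_S$ whose
labels all occur in $P$. The contrasts $D_j=D(P,Q_j)$ are conditionally
i.i.d.\ given $\cF_P$.

In the Gaussian array, the directions of $(D_1,D_2,D_3)$ and $(D_4,D_5,D_6)$
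are independent and uniform. Apply the argument of \eqref{eq:doubling} to a
countable determining family of centered functions on the sphere. It shows
that the direction of $(D_1,D_2,D_3)$ is almost surely uniform given $\cF_P$.

Three i.i.d.\ variables with uniform direction are centered normal
\citep{Letac81}. We include the short argument. The ratio $D_1/D_2$ is
standard Cauchy, so
$\big|\E|D_1|^{is}\big|^2=1/\cosh(\pi s/2)\ne0$ for real $s$. Write
$D_1+iD_2=\rho e^{i\varphi}$. For each integer $k\ne0$,
\[
 0=\E\{(\rho/|D_3|)^{is}e^{ik\varphi}\}
  =\E(\rho^{is}e^{ik\varphi})\,\E|D_3|^{-is}.
\]
Hence $(D_1,D_2)$ is rotation invariant. A rotation-invariant vector with
independent coordinates is centered normal.

We conclude that $D(P,Q)$ has conditional law $N(0,v_P)$ for some positive
$\cF_P$-measurable $v_P$. Replace one label of $P$ by a new label to obtain
$P'$. Given all variables indexed within $P\cup P'$, the contrasts $D(P,Q_1)$
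and $D(P',Q_2)$ are independent and normal. Their ratio is thus
$(v_P/v_{P'})^{1/2}C$, where $C$ is standard Cauchy and independent of the
variances. Uniform direction makes the ratio itself standard Cauchy. The
characteristic function of $\log|C|$ has no zeros, so $v_P=v_{P'}$ almost
surely.

By exchangeability we can repeat this replacement until the two lists are
disjoint. Their variances are then equal and conditionally independent given
$\xi_\varnothing$. So $v_P$ is a function of $\xi_\varnothing$; for $r=1$ this
holds by definition. Put $\sigma=(2^{-r}v_P)^{1/2}$ and apply
Theorem~\ref{thm:rigid} to $A/\sigma$. \qed

\section{The five-label construction (Theorem~\ref{thm:moments}(3))}
\label{app:five}

Extension by zero embeds $\cH_{4,2}$ in $\cH=\cH_{5,2}$, so it suffices to
treat $n=5$. Fix $m\ge3$. Let $\cA$ be the space spanned by the
relabeling-invariant homogeneous polynomials on $\cH$ of degrees
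$3,\ldots,m$. For a kernel $a$ on a finite probability space, let
$\Psi_a\in\cA$ consist of the terms of these degrees in
$\log\E e^{\inner tA}$, $t\in\cH$. By \eqref{eq:cov}, we need a kernel with
$\Psi_a=0$ and $\sigma_a>0$.

\begin{lemma}\label{lem:cone}
If a linear functional $\Lambda$ on $\cA$ satisfies $\Lambda(\Psi_a)\ge0$ for
all such kernels, then $\Lambda=0$.
\end{lemma}

\subsection{From the lemma to exact moments}

Adding kernels on independent coordinates adds their polynomials $\Psi_a$ and
their variances $\sigma_a^2$. Thus the set $\cS$ of all $\Psi_a$ is closed
under addition. By the lemma, it generates $\cA$ as a convex cone. Choose
finitely many elements of $\cS$ that do so. Rounding their coefficients shows
that every point of $\cA$ is within a fixed distance $\rho$ of $\cS$.

The polynomial curves $c\mapsto\Psi_{ca}$ start at zero and span $\cA$, so
their derivatives also span $\cA$. Choose $\dim\cA$ pairs $(a_j,c_j)$ with
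linearly independent derivatives. By the inverse function theorem, the image
of $(c_j)\mapsto\sum_j\Psi_{c_ja_j}$ contains a ball. Repeated addition gives
a ball of radius greater than $\rho$ in $\cS$. Adding $\cS$ to this ball shows
that $\cS=\cA$.

Finally, take any $a_0$ with $\sigma_{a_0}>0$ and add a kernel $a_1$ with
$\Psi_{a_1}=-\Psi_{a_0}$. This proves Theorem~\ref{thm:moments}(3).

\subsection{Proof of Lemma~\ref{lem:cone}}

Suppose $\Lambda\ne0$. Replacing $a$ by $ca$ and letting $c\to\infty$, we may
assume that $\Lambda$ acts in a single degree $\nu\ge3$. Extend it to power
series in the ten variables $t_{ij}$ by taking the part of degree $\nu$,
averaging over relabelings and restricting to $\cH$.

A monomial $t^G$ of degree $\nu$ corresponds to a multigraph $G$ with edge
multiplicities $G_e$. Put $f(G)=\Lambda(t^G)$, which depends only on the
isomorphism class of $G$. We ignore isolated vertices, and words such as path
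and triangle refer to the underlying simple graph. The row sums vanish on
$\cH$, so
\begin{equation}\label{eq:relations}
 t_{i5}=-\sum_{j\in[4]\setminus\{i\}}t_{ij},\qquad \sum_{e\subset[4]}t_e=0 .
\end{equation}
By the first relation, it suffices to show that $f$ vanishes on multigraphs
with at most four vertices. By the second,
\begin{equation}\label{eq:shift}
 \sum_{e\subset[4]}f(H+e)=0
\end{equation}
whenever $H$ has total multiplicity $\nu-1$.

\smallskip
\noindent\emph{Step 1: polynomial perturbations.}
On a finite probability space, let $w(x,y;t)$ be symmetric in $x,y$ and a real
polynomial in $t$ without constant term. We claim that
\begin{equation}\label{eq:formal}
 \Lambda(\log\Phi)\ge0,\qquad \Phi=\E\prod_{i<j}\{1+w(X_i,X_j;t_{ij})\}.
\end{equation}
For large $s$, the series $e^{s^2t^2/2}\{1+w(x,y;t)\}$ agrees through degree
$\nu$ with the moment generating function of a finitely supported law
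$\mu_{xy}$. To see this, replace $t$ by $t/s$, so that the coefficients tend to
those of the standard normal law. Gaussian quadrature represents its first
$\nu$ moments on $\nu+1$ points with positive weights. The Vandermonde matrix
is invertible, so nearby moment vectors also have positive weights.

Draw the entries conditionally independently with laws $\mu_{X_iX_j}$. Through
degree $\nu$, this array has cumulant generating function
$s^2\norm t^2/2+\log\Phi$. Now realize it on $N$ labels, set its diagonal to
zero, and regard the realization as a kernel on $[N]$ with the uniform law.
The entries are bounded, and disjoint sets of labels are independent. Hence
each five-label moment of this kernel converges in probability to the
corresponding moment of the array. Letting $N\to\infty$ proves
\eqref{eq:formal}.

Taking $w=\pm t^\nu$ shows that $f$ vanishes on a single edge.

\smallskip
\noindent\emph{Step 2: small classes.}
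Let $G$ be connected with three or four vertices. Give each vertex $i$ a class
of probability $\epsilon p_i$, where $p_i>0$, and put the remaining mass on one
further class. Set $w=\delta_et^{G_e}$ between the two classes of each edge $e$
of $G$, where $\delta_e\in\R$. Set $w=0$ otherwise. Then
$\Phi=1+\sum_{j=2}^5\epsilon^j\Phi_j$ and
\begin{equation}\label{eq:log}
 \log\Phi=\epsilon^2\Phi_2+\epsilon^3\Phi_3
 +\epsilon^4(\Phi_4-\tfrac12\Phi_2^2)+O(\epsilon^5).
\end{equation}
Each term of $\Phi_j$ comes from a multigraph $H$ on $j$ labels and a map
$\varphi$ to $G$ that sends edges to edges of the same multiplicity. The term
is $t^H\prod_ip_{\varphi(i)}\prod_e\delta_{\varphi(e)}$. When $j$ is the number
of vertices of $G$, the coefficient of $\prod_ip_i\prod_e\delta_e$ in
$\Lambda(\Phi_j)$ is a positive multiple of $f(G)$. We call it the
\emph{main coefficient}.

\smallskip
\noindent\emph{Step 3: three vertices.}
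Since $\Lambda(\Phi_2)=0$, letting $\epsilon\to0$ gives $\Lambda(\Phi_3)\ge0$.
If $G$ is a triangle, the part of highest degree in $\delta$ is cubic. It is
odd and nonnegative, so it vanishes, and $f(G)=0$. If $G$ is a path with
unequal multiplicities, then a term of degree $\nu$ must use both of its edges.
So $\Lambda(\Phi_3)$ is a multiple of $\delta_1\delta_2$, and again $f(G)=0$.

Only the path $P_*$ with multiplicities $(k,k)$ remains, where $\nu=2k\ge4$.

\smallskip
\noindent\emph{Step 4: four vertices.}
Assume that $\nu$ is odd, that $f(P_*)=0$, or that $G$ has no edge of
multiplicity $k$. Then $\Lambda(\Phi_3)=0$. In $\Phi_2^2/2$, the terms on
disjoint edges cancel the disconnected terms of $\Phi_4$. Its other terms lie
on one edge or on two adjacent edges, and $\Lambda$ annihilates them. By
\eqref{eq:log}, the value $V$ of $\Lambda$ on the connected part of $\Phi_4$ is
nonnegative.

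If $G$ is a path, the part of $V$ of lowest degree in $\delta$ is cubic. It
vanishes, so $f(G)=0$.

Suppose instead that a vertex $i$ of $G$ has three neighbors. Give the points
of its class a two-valued mark $\chi$, and multiply $w$ by this mark. We can
arrange $\E\chi=1$, $\E\chi^2=2$ and $\E\chi^3=c$ for any real $c$. The
derivation of $V\ge0$ is unchanged. A label with three neighbors is adjacent
to all other labels of its term, so none of them shares its class. Hence
$V=V_0+cV_1$, and nonnegativity forces $V_1=0$. The main coefficient occurs in
$V_1$, so $f(G)=0$.

Under the stated assumption, this covers every connected $G$ except the
four-cycles.

\smallskip
\noindent\emph{Step 5: the balanced path.}
Let $\nu=2k$, and let $G$ be a three-edge star with multiplicities $(k,b,c)$.
Apply \eqref{eq:shift} to the star $H=(k-1,b,c)$. Each $H+e$ has a vertex with
three neighbors. It is either isomorphic to $G$ or has no edge of multiplicity
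$k$. Step 4 therefore gives $f(G)=0$. So $f$ vanishes on all three-edge stars.

By \eqref{eq:relations}, $(t_{12}+t_{13}+t_{14})^\nu=t_{15}^\nu$ on $\cH$.
Applying $\Lambda$ leaves $3\binom\nu kf(P_*)=0$. The assumption of Step 4 thus
holds for every $G$.

\smallskip
\noindent\emph{Step 6: disjoint edges and four-cycles.}
Write $f(b,c)$ for the value on two disjoint edges with multiplicities $b$ and
$c$. All paths have value zero, so \eqref{eq:shift} gives
$f(b+1,c)+f(b,c+1)=0$ for $b\ge1$, $c\ge0$ and $b+c=\nu-1$. Since
$f(\nu,0)=0$, all these values vanish.

For a four-cycle, distinguish one edge and use induction on its multiplicity.
Multiplicity zero gives a path. For positive multiplicity, remove one copy of
that edge and apply \eqref{eq:shift}. Adding a diagonal creates a vertex with
three neighbors, and adding another side is covered by the induction
hypothesis. Only the original cycle remains, so its value is zero.

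Thus $f=0$, contrary to $\Lambda\ne0$. \qed

\end{document}
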